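# Complex Equiangular Tight Frames of Redundancy Two with Nearly Optimal Restricted Isometry, Realized by Row-Sparse Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing matrices are often optimized by driving the equivalent dictionary toward an equiangular tight frame (ETF). With $M$ measurements, coherence certifies recovery only up to sparsity of order $\sqrt M$, and some ETFs do fail there. We prove that optimal coherence is compatible with nearly optimal restricted isometry. For every sufficiently large multiple $M$ of an absolute constant, there is a complex $M\times2M$ ETF whose restricted isometry constants satisfy $\delta_K=O(\sqrt{K/M}\log^4M)$ for all $K$. This is optimal up to the logarithmic factor. The frame is the product of a matrix with boundedly many nonzero entries per row and the Fourier matrix. After scaling, it globally solves the complex version of the design problem of Hong, Li, Zhu and Li for a unitary dictionary. Over the reals we obtain tight frames of the same shape, with coherence arbitrarily close to the Welch bound. The proofs establish existence, and the constants are large.

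**Keywords:** compressive sensing, sparse sensing matrix, mutual coherence, equiangular tight frame, restricted isometry property.

## 1. Introduction

A compressive sensing system observes $y=\bar\Phi x$, where $\bar\Phi$ is $M\times N$. The signal has the form
$$x=\bar\Psi s+e,\qquad \|s\|_0\le K,\tag{1}$$
with an $N\times L$ dictionary $\bar\Psi$ and a sparse representation error $e$. Recovery is guaranteed when the equivalent dictionary $D=\bar\Phi\bar\Psi$ has the restricted isometry property (RIP) [1]. Random matrices have this property for $K$ up to order $M/\log(eL/M)$ [2].

Beginning with Elad [3], many authors have instead optimized $\bar\Phi$ to reduce the mutual coherence of $D$. Hong, Li, Zhu and Li [4] do so for $\bar\Phi=\Phi A$, with $\Phi$ row-sparse and $A$ a fast transform. Their target is an ETF, which has the least possible coherence. They close by asking whether the RIP can be certified for optimized sensing matrices.

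Reaching the target is not by itself enough, because Steiner ETFs contain $O(\sqrt M)$ linearly dependent columns [5]. The basic question is whether *any* matrix of optimal coherence can come close to a random matrix in restricted isometry. We answer it affirmatively at compression ratio two. Our contributions are as follows.

- For all large multiples $M$ of an absolute constant, we prove the existence of complex $M\times2M$ ETFs with the RIP of order $cM/\log^8M$. To our knowledge, no family of ETFs with $L/M$ bounded away from one was known to reach order $M^{1-o(1)}$.
- These frames have the architecture of [4], with a bounded number of nonzero entries per row. For unitary dictionaries they give global minimizers of the complex design problem.
- For real $M\times2M$ matrices, with $M$ a large multiple of a constant depending on $\eta>0$, we obtain the same RIP scaling with coherence at most $1+\eta$ times the Welch bound.

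We do not claim that the alternating algorithm of [4] finds these matrices.

Section 2 reviews the design problem and earlier work. Section 3 states the main theorems, and Section 4 gives the construction and its analysis. Section 5 derives consequences for sensing matrix design, and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ applied to a matrix is the operator norm.

### 2.1. Mutual coherence and restricted isometry

Let $D\in\mathbb C^{M\times L}$ have unit columns $d_i$. Its mutual coherence obeys the Welch bound
$$\mu(D)=\max_{i\ne j}|d_i^Hd_j|\ \ge\ \underline\mu=\sqrt{\frac{L-M}{M(L-1)}} .$$
Equality holds exactly for ETFs [6]. The restricted isometry constants are
$$\delta_K(D)=\max_{|S|\le K}\|(D^HD-I)_{S,S}\| .$$
The mean square of the off-diagonal entries of $D^HD$ is also at least $\underline\mu^2$. Some column therefore has $K-1$ off-diagonal entries of total energy at least $(K-1)\underline\mu^2$. With Gershgorin's theorem, this gives
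$$\sqrt{K-1}\,\underline\mu\ \le\ \delta_K(D)\ \le\ (K-1)\mu(D).\tag{2}$$

### 2.2. Optimized sensing matrices and earlier work

Put $\Psi=A\bar\Psi$. The design problem of [4], written over $\mathbb C$, is
$$\min_{\Phi,\ G\in\mathcal G_\xi}\ \|G-\Psi^H\Phi^H\Phi\Psi\|_F^2+\lambda\|\Phi\|_F^2\quad\text{s.t.}\quad\|\Phi(i,:)\|_0\le\kappa\ \ \forall i.\tag{3}$$
Here $\mathcal G_\xi$ consists of the Hermitian matrices with unit diagonal and off-diagonal moduli at most $\xi$.

Bandeira, Fickus, Mixon and Wong [7] proposed ETFs as candidates for the RIP beyond order $\sqrt M$. For the Paley ETF, which has $L=2M$, such a bound was derived from a number-theoretic conjecture in [8]. Without the ETF requirement, explicit matrices pass $\sqrt M$ [9] and now reach $M^{2/3-o(1)}$ [10]. Random Fourier rows [11, 12], sparse random combinations of them [13], and partial random circulants [14] have nearly optimal RIP, but these results do not give optimal coherence.

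Fallon and Iverson [15] conjectured that complex $M\times2M$ ETFs exist for every $M$. Block-circulant examples are studied in [15, 16]. In fixed dimensions, the existence of an ETF can be certified by correcting an approximate solution [16, 17]. We also correct an approximate solution, but ours is random and the estimates are uniform in the dimension.

## 3. Structured Sparse Sensing Matrices at the Welch Bound

Let $F_N$ be the unitary Fourier matrix. Let $H_N=\operatorname{Re}F_N-\operatorname{Im}F_N$ be the real orthogonal Hartley matrix.

**Theorem 1 (Exact Welch bound).** *There are absolute constants $h,n_0,C$ with the following property. For every $n\ge n_0$, with $M=hn$ and $N=L=2M$, there is $\Phi\in\mathbb C^{M\times N}$ with at most $2h$ nonzero entries per row such that $D=\Phi F_N$ satisfies:*

*(P1) $D$ has unit columns, $DD^H=2I$, and $|d_i^Hd_j|=\underline\mu=(L-1)^{-1/2}$ for all $i\neq j$;*

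*(P2) $\delta_K(D)\le C\sqrt{K/M}\,\log^4M$ for all $1\le K\le L$.*

By (2), the bound (P2) is optimal up to the factor $\log^4M$ for every $K\ge2$.

**Theorem 2 (Real matrices).** *For every $\eta>0$ there are $h_\eta,n_\eta,C_\eta$ with the following property. For every $n\ge n_\eta$, with $M=h_\eta n$ and $N=L=2M$, there is $\Phi\in\mathbb R^{M\times N}$ with at most $4h_\eta$ nonzero entries per row such that $D=\Phi H_N$ has unit columns and*
$$DD^T=2I,\qquad \mu(D)\le(1+\eta)\underline\mu,\qquad \delta_K(D)\le C_\eta\sqrt{K/M}\,\log^4M\quad(1\le K\le L).$$

Both theorems rest on a result about sequences. For $a:\mathbb Z_n\to\mathbb C$, write $\hat a=F_na$, and let $\operatorname{av}a$ be the mean of $a$. The circulant $\mathcal C(a)=(a(x-x'))_{x,x'}$ has eigenvalue $\sqrt n\,\hat a(\nu)$ on the character $\chi_\nu(x)=e^{2\pi i\nu x/n}$. Define the norm
$$\|a\|_R=\max_{1\le K\le n}\ K^{-1/2}\max_{|S|,|S'|\le K}\|\mathcal C(a)_{S,S'}\| .$$
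Comparison with the Frobenius norm gives $\|a\|_R\le\|a\|_2$.

**Theorem 3 (Prescribed power spectrum).** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$ and $n\ge n_0(m)$. Let $p:\mathbb Z_n\to\mathbb R$ satisfy $\operatorname{av}p=1$ and $\|p-1\|_\infty\le m^{-1/4}$. Then there are $a_1,\dots,a_m:\mathbb Z_n\to\mathbb C$ with*
$$|a_j(x)|=1,\qquad \frac1m\sum_{j=1}^m|\hat a_j(\nu)|^2=p(\nu),\qquad \|a_j\|_R\le m\log^4n$$
*for all $j,x,\nu$. Each $a_j(x)$ lies within $Cm^{-1/4}$ of a fourth root of unity.*

## 4. Proposed Construction

### 4.1. From sequences to frames

Substituting complementary circulants into an anticommuting array is the classical method of orthogonal designs [18]. Our array combines Jordan–Wigner matrices, rank-one blocks as used by Kharaghani [19], and the $2\times2$ blocks of Paley's second construction [20]. The next lemma supplies the diagonal blocks. It is proved in Appendix A.

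**Lemma 1.** *Let $k\ge3$ be odd and $n\ge n_0(k)$. There is a Hermitian matrix $B_0$ of order $kn$, with zero diagonal and unimodular off-diagonal entries, such that:*

*(i) each $n\times n$ block is a circulant $\mathcal C(b)$ with $\|b\|_R\le C\log^3n$;*

*(ii) each character $\chi_g\otimes\chi_\nu$ of $\mathbb Z_k\times\mathbb Z_n$ is an eigenvector, and its eigenvalue $\sigma_g(\nu)$ satisfies $\sigma_g(\nu)^2\le Ckn$ and $\operatorname{av}\sigma_g^2=kn-1$.*

**Proof of Theorem 1.** Fix an odd $m\ge m_0$, large enough for what follows. Choose $r\ge m$ with $m\mid 2^r-1$, and put $k=(2^r-1)/m$ and $h=2^rk$.

*The array.* Let $\omega$ be a primitive element of $V=\mathbb F_{2^r}$. The elements $d_{g,j}=\omega^{gm+j}$, for $0\le g<k$ and $1\le j\le m$, list $V\setminus\{0\}$ once. For fixed $g$ they are linearly independent over $\mathbb F_2$, since $\omega$ has degree $r\ge m$. Extend them to a basis with coordinates $v_1,\dots,v_r$, and define operators on $\mathbb C^V$ by
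$$E_{g,j}\mathbf e_v=\begin{cases}(-1)^{v_1+\dots+v_{j-1}}\mathbf e_{v+d_{g,j}},&v_j=0,\\0,&v_j=1.\end{cases}$$
They satisfy
$$E_{g,j}E_{g,l}+E_{g,l}E_{g,j}=0,\qquad E_{g,j}E_{g,l}^H+E_{g,l}^HE_{g,j}=\delta_{jl}I.\tag{4}$$
The $k\times k$ matrices $R_g=\chi_g\chi_g^H$ have unimodular entries and satisfy $R_gR_{g'}=k\delta_{gg'}R_g$.

For each $g$, apply Theorem 3 to
$$p_g=1-\frac{\sigma_g^2-(kn-1)}{k^2mn}.$$
This is admissible by Lemma 1(ii). Call the resulting sequences $a_{g,j}$, and set
$$B=\sum_{g,j}\Big(E_{g,j}\otimes R_g\otimes\mathcal C(a_{g,j})+E_{g,j}^H\otimes R_g\otimes\mathcal C(a_{g,j})^H\Big).\tag{5}$$
For $v\ne v'$, exactly one term of (5) is nonzero in the block $(v,v')$, so that block has unimodular entries. The blocks $(v,v)$ vanish. Since circulants commute, (4) gives
$$B^2=I\otimes\sum_gkR_g\otimes\sum_j\mathcal C(a_{g,j})\mathcal C(a_{g,j})^H .$$
Its eigenvalue on $\mathbb C^V\otimes\chi_g\otimes\chi_\nu$ is $k^2mn\,p_g(\nu)$. Hence
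$$B^2+I\otimes B_0^2=(k^2mn+kn-1)I=(M-1)I.$$

Now define
$$Q=\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes B+\begin{pmatrix}1&-1\\-1&-1\end{pmatrix}\otimes I\otimes B_0+\begin{pmatrix}0&-i\\i&0\end{pmatrix}\otimes I .$$
The supports of the three terms partition the off-diagonal positions. Thus $Q$ is Hermitian, with zero diagonal and unimodular off-diagonal entries. The three $2\times2$ matrices anticommute, and $B$ commutes with $I\otimes B_0$. Therefore
$$Q^2=\big(2(M-1)+1\big)I=(L-1)I.$$
As $\operatorname{tr}Q=0$, the matrix $G=I+Q/\sqrt{L-1}$ is twice an orthogonal projection of rank $M$. Any $M\times L$ matrix $D$ with $D^HD=G$ satisfies (P1).

*Restricted isometry.* The matrix $Q$ is a $2h\times2h$ array of circulants $\mathcal C(a)$ with $\|a\|_R\le Cm\log^4n$. Thus $\|Q_{S,S}\|\le 2hCm\sqrt K\log^4n$ whenever $|S|\le K$. Since $m$ and $h$ are fixed, (P2) follows.

*Row sparsity.* Number the $2h$ blocks by $0\le b<2h$, and relabel position $x$ of block $b$ as $b+2hx\in\mathbb Z_N$. Then $G$ commutes with the cyclic shift by $2h$. Consequently, the $(l,l')$ entry of $F_NGF_N^H$ vanishes unless $l\equiv l'\pmod n$.

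Choose an orthonormal basis of the range of $F_NGF_N^H$, with each vector supported in one residue class. Let the rows of $\Phi$ be the adjoints of these vectors multiplied by $\sqrt2$. Each row has at most $2h$ nonzero entries, and $(\Phi F_N)^H\Phi F_N=G$. ∎

**Proof of Theorem 2.** Take $m=2^d-1$ large, $r=m$ and $k=2^{m-d}$. The elements $d_{g,j}$ remain distinct because $km\le2^r-1$. In the definition of $R_g$, use the real characters of $\mathbb F_2^{m-d}$. Apply Theorem 3 with $p\equiv1$, multiply the sequences by $e^{i\pi/4}$, and use them in (5) for every $g$.

The resulting $B$ has order $M=h_\eta n$, where $h_\eta=k^2(m+1)$. It has zero diagonal, and $B^2=k^2mn\,I$. The real and imaginary parts of its entries are at most $2^{-1/2}+Cm^{-1/4}$ in modulus. Hence
$$G=I+\frac1{k\sqrt{mn}}\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{pmatrix}$$
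is twice a real projection of rank $M$. Its off-diagonal entries have modulus at most $(1+Cm^{-1/4})/\sqrt{2M}$, which is at most $(1+\eta)\underline\mu$ for large $m$.

The RIP bound follows as before. After the same relabelling, the $(l,l')$ entry of $H_NGH_N^T$ vanishes unless $l\equiv\pm l'\pmod n$. This gives the stated row sparsity. ∎

### 4.2. Analysis of the sequence construction

We now prove Theorem 3. From here on, $c$ and $C$ do not depend on $m$. "With high probability" means with probability tending to one as $n\to\infty$ for fixed large $m$. Put
$$\varepsilon=m^{-1/4},\qquad\Lambda=m\log^4n,\qquad \operatorname{ph}z=z/|z|\quad(\operatorname{ph}0=1).$$

Let the $u_j(x)$ be independent and uniform on $\{\pm1,\pm i\}$. Call a frequency $\nu$ *good* if
$$\Big|\Big(\frac1m\sum_j|\hat u_j(\nu)|^2\Big)^{1/2}-1\Big|\le\varepsilon\qquad\text{and}\qquad\frac1m\sum_j|\hat u_j(\nu)|\ge\frac12,$$
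and *bad* otherwise. Set $w_j=\hat u_j$ at good frequencies and $w_j=\operatorname{ph}\hat u_j$ at bad ones. Then, at every frequency,
$$\Big|\Big(\frac1m\sum_j|w_j|^2\Big)^{1/2}-1\Big|\le\varepsilon,\qquad \frac12\le\frac1m\sum_j|w_j|\le2.\tag{6}$$
Thus $u$ meets the constraints in time, and $w$ nearly meets those in frequency. The next lemma finds one family close to both. It is akin to a Kashin representation [21].

**Lemma 2 (Starting point).** *With high probability there are $a_1^0,\dots,a_m^0$ with*
$$\|a_j^0-u_j\|_\infty\le C\varepsilon,\qquad\|\hat a_j^0-w_j\|_\infty\le C\varepsilon,\qquad\|a_j^0\|_R\le\Lambda/2.$$

Give $X=(\mathbb C^n)^m$ the norm
$$\|b\|_X=\max_j\max\{\|b_j\|_\infty,\ \|\hat b_j\|_\infty,\ \|b_j\|_R/\Lambda\}.$$
Give $Z=(\mathbb R^n)^m\times(\mathbb R^n/\text{constants})$ the supremum norm, using the quotient norm on the last factor. Define a real-linear map $\mathcal L:X\to Z$ by
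$$\mathcal Lb=\Big(\big(\operatorname{Re}(\bar u_jb_j)\big)_j,\ \frac1m\sum_j\operatorname{Re}(\bar w_j\hat b_j)\Big).$$

**Lemma 3 (Bounded right inverse).** *There is an absolute $\Delta\in(0,1)$ such that, for large $m$ and with high probability, every $z\in Z$ equals $\mathcal Lb$ for some $b$ with $\|b\|_X\le\|z\|_Z/\Delta$.*

Lemmas 2 and 3 are proved in Appendices B and C.

**Proof of Theorem 3.** Fix $u$ for which both lemmas hold. We apply the iteration of Graves [22] to
$$\mathcal F(a)=\frac12\Big(\big(|a_j|^2-1\big)_j,\ \frac1m\sum_j|\hat a_j|^2-p\Big)\in Z.$$
If $\|a_j-u_j\|_\infty\le\rho$ and $\|\hat a_j-w_j\|_\infty\le\rho$ for all $j$, then
$$\|\mathcal F(a+b)-\mathcal F(a)-\mathcal Lb\|_Z\le\rho\|b\|_X+\tfrac12\|b\|_X^2.\tag{7}$$
By Lemma 2 and (6), there is an absolute $C_1$ such that $\rho=C_1\varepsilon$ is admissible at $a^0$ and $\|\mathcal F(a^0)\|_Z\le C_1\varepsilon$.

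Set $a^{i+1}=a^i+b^i$, where $b^i$ is the solution of $\mathcal Lb^i=-\mathcal F(a^i)$ given by Lemma 3. We claim that $\|\mathcal F(a^i)\|_Z\le2^{-i}C_1\varepsilon$. If this holds up to index $i$, then $\rho=3C_1\varepsilon/\Delta$ is admissible at $a^i$, and (7) gives
$$\|\mathcal F(a^{i+1})\|_Z\le4C_1\varepsilon\Delta^{-2}\|\mathcal F(a^i)\|_Z .$$
The factor is at most $1/2$ for large $m$, which proves the claim.

The iterates converge to some $a$ with $\mathcal F(a)=0$ and $\|a-a^0\|_X\le2C_1\varepsilon/\Delta\le1/2$. Thus $|a_j|\equiv1$, $\|a_j\|_R\le\Lambda$ and $\|a_j-u_j\|_\infty\le C\varepsilon$. Finally, $\frac1m\sum_j|\hat a_j|^2-p$ is constant, and Parseval's identity shows that the constant is zero. ∎

## 5. Consequences for Sensing Matrix Design

**Corollary 1.** *Let $\Phi$ and $D$ be as in Theorem 1. Let $\bar\Psi$ be any $N\times N$ unitary dictionary, and take the base matrix $A=F_N\bar\Psi^H$.*

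*(i) For $0\le\xi<1$, $0\le\lambda<2$ and $\kappa\ge2h$, a positive multiple of $\Phi$, together with a suitable $G$, is a global minimizer of (3).*

*(ii) Suppose $K\le cM/\log^8M$. For every $x$ of the form (1) with $\|e\|_2\le\eta$, every minimizer $\hat s$ of $\|z\|_1$ subject to $\|\Phi Ax-Dz\|_2\le\sqrt2\,\eta$ satisfies $\|\bar\Psi\hat s-x\|_2\le C\eta$.*

**Proof.** (i) For any $M\times N$ matrix $\Phi'$, put
$$P=\Psi^H\Phi'^H\Phi'\Psi,\qquad \alpha=\operatorname{tr}P/L,\qquad v=\sum_i(P_{ii}-\alpha)^2 .$$
Since $\operatorname{rank}P\le L/2$, the off-diagonal part of $P$ has squared Frobenius norm at least $L\alpha^2-v$. The function $\phi(t)=\big(\sqrt{t_+}-\xi\sqrt{L(L-1)}\big)_+^2$ is nondecreasing and 1-Lipschitz. So the objective is at least
$$L(\alpha-1)^2+v+\phi(L\alpha^2-v)+\lambda L\alpha\ \ge\ L(\alpha-1)^2+\phi(L\alpha^2)+\lambda L\alpha .$$
The last value is attained by $\Phi'=\sqrt\alpha\,\Phi$ and the nearest $G\in\mathcal G_\xi$. Its minimum over $\alpha\ge0$ occurs at a positive $\alpha$, because $\lambda<2$.

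(ii) We have $\Phi Ax=Ds+\Phi Ae$ and $\|\Phi Ae\|_2\le\sqrt2\,\eta$. By (P2), $\delta_{2K}(D)\le1/3$. Under this condition, the theorem of [1] bounds $\|\hat s-s\|_2$ by an absolute multiple of the noise level. ∎

In this setting, bounded row sparsity costs nothing in the objective of (3). For the Fourier dictionary $\bar\Psi=F_N$ we have $A=I$, and sensing takes $O(N)$ operations.

## 6. Conclusions

At compression ratio two, and for all large multiples $M$ of a fixed constant, a complex sensing matrix can have exactly optimal coherence, nearly optimal restricted isometry, and bounded row sparsity over a Fourier base. This gives an affirmative answer, in that setting, to the existence form of the RIP question in [4].

The value of $h$ produced by the proof is far too large for practice, and we give no efficient algorithm. Exact real ETFs, higher redundancy, overcomplete dictionaries and removal of the logarithms are not covered.

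## Appendix A. Covering Estimates and Proof of Lemma 1

We use four standard facts. In the first two, $u$ is either a centered vector with independent coordinates of modulus at most one, or a standard real or complex Gaussian vector on a set of coordinates.

- **(T1) Convex concentration** [23]. If $f$ is convex and 1-Lipschitz, then $\mathbb P(|f(u)-\mathbb Ef(u)|\ge t)\le Ce^{-ct^2}$. In particular, for $f\ge0$, the numbers $\mathbb Ef$ and $(\mathbb Ef^2)^{1/2}$ differ by at most $C$.
- **(T2) Dudley and Sudakov** [24]. Let $\mathcal H_2(\mathcal S,\varrho)$ be the logarithm of the Euclidean covering number at radius $\varrho$. Then $\mathbb E\sup_{y\in\mathcal S}\operatorname{Re}u^Hy\le C\int_0^\infty\sqrt{\mathcal H_2(\mathcal S,\varrho)}\,d\varrho$. For a standard Gaussian vector in $\mathbb C^n$, the same expectation is at least $c\varrho\sqrt{\mathcal H_2(\mathcal S,\varrho)}$.
- **(T3) Šidák–Khatri** (see [25]). The Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures.
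- **(T4) Partial colouring** [25]. There are $c_*,C>0$ such that, whenever a symmetric convex set $\mathcal K\subset\mathbb R^d$ has Gaussian measure at least $e^{-c_*d}$, the set $C\mathcal K$ contains a vector in $\{0,\pm1\}^d$ with at least $c_*d$ nonzero entries.

Write $[f]_q=(\operatorname{av}|f|^q)^{1/q}$. Let $\mathcal H(\mathcal S,s)$ be the logarithm of the covering number of $\mathcal S$ at radius $s$ in the supremum norm. Put
$$\mathcal W=\{y\in\mathbb C^n:[\hat y]_1\le1\}.$$
Replacing $F_n$ by $F_n^{-1}$ defines the same set. Every $y\in\mathcal W$ has $\|y\|_\infty\le\sqrt n$.

**Lemma 4.** *We have $\mathcal H(\mathcal W,s)\le Cn\log(2/s)$ for $0<s<1$, and $\mathcal H(\mathcal W,s)\le Cns^{-2}\log^2(2+s)$ for $s\ge1$.*

**Proof.** We use Maurey's empirical method, as in [26], and may assume $s\le\sqrt n$. Each $y\in\mathcal W$ is a convex combination of the $4n$ vectors $\sqrt{2n}\,i^l\chi_\nu$. Let $y'$ be the average of $\ell=\lceil32ns^{-2}\log(2+s)\rceil$ independent samples from that combination.

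Round the real and imaginary parts of $y-y'$ toward zero to multiples of $s/2$, and let $z\in\mathbb Z^{2n}$ record the multiples. Hoeffding's inequality gives
$$\mathbb E\|z\|_1\le4n\sum_{q\ge1}(2+s)^{-2q^2}\le\ell .$$
Hence $y$ is determined to within $s$ by a pair $(y',z)$ with $\|z\|_1\le\ell$. There are at most $\binom{4n+\ell}{\ell}^2$ such pairs, which gives both bounds. ∎

**Lemma 5.** *For $u\in\mathbb C^n$ as above, $\mathbb E\|u\|_R\le C\log^2n$.*

**Proof.** This is the chaining argument of [11]. For $K$-sparse unit vectors $y,z$,
$$y^H\mathcal C(u)z=\sum_\nu\hat u(\nu)\,\sqrt n\,\overline{\hat y(\nu)}\hat z(\nu).$$
The coefficient vectors belonging to $(y,z)$ and $(y',z')$ are at Euclidean distance at most $\sqrt n\|\hat y-\hat y'\|_\infty+\sqrt n\|\hat z-\hat z'\|_\infty$. Moreover, $\sqrt n\,\hat y$ and $\sqrt n\,\hat z$ lie in $\sqrt{K/n}\,\mathcal W$. By (T2) and Lemma 4,
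$$\mathbb E\max_{|S|,|S'|\le K}\|\mathcal C(u)_{S,S'}\|\le C\sqrt{K/n}\int_0^{\sqrt n}\sqrt{\mathcal H(\mathcal W,s)}\,ds\le C\sqrt K\log^2n.$$
After division by $\sqrt K$, the maximum is convex and 1-Lipschitz in $u$. By (T1), maximizing also over $K$ adds at most $C\sqrt{\log n}$. ∎

**Proof of Lemma 1.** We first show, following Spencer's method [27], that every $\Omega\subset\mathbb Z_n$ carries a sequence $b$, equal to $\pm1$ on $\Omega$ and zero elsewhere, with
$$\|\hat b\|_\infty\le C,\qquad\|b\|_R\le C\log^3n.\tag{8}$$
Suppose $d$ coordinates remain uncoloured. Consider the real vectors $z$ on these coordinates with
$$\|z\|_R\le C\log^2n,\qquad \|\operatorname{Re}\hat z\|_\infty,\ \|\operatorname{Im}\hat z\|_\infty\le C\sqrt{(d/n)\log(en/d)} .$$
The second condition imposes $2n$ slabs, each defined by a linear form of variance at most $d/n$. For large $C$, Lemma 5, Markov's inequality and (T3) show that this set has Gaussian measure at least $e^{-c_*d}$. Apply (T4) and repeat. The values of $d$ decrease geometrically, so summing over the $O(\log n)$ rounds gives (8).

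Let $S$ be the cyclic shift on $\mathbb Z_n$. We take $B_0=\sum_xW_x\otimes S^x$, with $k\times k$ circulants satisfying $W_{-x}=W_x^H$. Let $J$ be the all-ones matrix, let $R_g=\chi_g\chi_g^H$, and choose $\theta$ with $|\theta|=1$ and $\operatorname{Re}\theta=3/4$. Put $q=k-2$ for odd $n$ and $q=2k-2$ for even $n$. The matrices $W_x$ are as follows.

- $W_0=J-I$, and $W_{n/2}=J$ if $n$ is even.
- $W_1,\dots,W_{qk}$ are $q$ copies of the list $R_1,\dots,R_{k-1},\ J+(\theta-1)I$.
- For $qk<x<n/2$, $W_x=b(x)W$. Here $b$ satisfies (8) on this interval, and $W=(e^{2\pi i(l-l')^2/k})_{l,l'}$. Since $k$ is odd, $WW^H=kI$.

The entries of $B_0$ have the required moduli. For large $n$, (8) gives (i) and $\|B_0\|\le C\sqrt{kn}$.

By Parseval's identity, $\operatorname{av}\sigma_g^2$ is the eigenvalue of $\sum_xW_xW_x^H$ on $\chi_g$. Modulo multiples of $I$, the first item contributes $qJ$ to this sum and the third contributes nothing. Each list in the second item contributes $-kJ+(k-\frac12)J=-\frac12J$, and so does the list of its adjoints. The sum is therefore a multiple of $I$. Its diagonal entries are $kn-1$, which proves (ii). ∎

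## Appendix B. Proof of Lemma 2

We use the pairing $\langle b,y\rangle=\operatorname{av}\operatorname{Re}(\bar by)$, which $F_n$ preserves. Define
$$\mathcal D=\{\psi:\langle b,\psi\rangle\le\|b\|_R/\Lambda\ \ \forall b\},\qquad\mathcal Y=\mathcal W+\mathcal D+F_n\mathcal D.$$
Taking $b=\psi$ shows that $\|\psi\|_2\le n/\Lambda$ on $\mathcal D$. For large $n$, therefore, $\|y\|_\infty\le s_*:=n/\log^3n$ on $\mathcal Y$.

By Lemma 5, the Gaussian expectation in (T2) for $\mathcal D$ or $F_n\mathcal D$ is at most $\Gamma=Cn/(m\log^2n)$. Sudakov's inequality gives a Euclidean net of radius $\sqrt{\Gamma s}$ with at most $e^{C\Gamma/s}$ points. Rounding the remainder as in Lemma 4 produces an integer vector with $\|z\|_1\le\|z\|_2^2\le4\Gamma/s$. There are at most $(4n+1)^{4\Gamma/s}$ of these. Together with Lemma 4, this proves
$$\mathcal H(\mathcal Y,s)\le Cn\,t(s),\qquad t(s):=s^{-3/2}+\frac1{ms\log n}\qquad(s>0).\tag{9}$$

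**Lemma 6.** *With high probability, the following hold for all $j$, $v\in\{u_j,\hat u_j\}$, $\rho\ge0$, $y\in\rho\mathcal Y$ and $\tau\ge1$:*
$$[(|y|-\tau\rho)_+]_1\le C[\operatorname{Im}(y\,\overline{\operatorname{ph}v})]_1+C\rho\,(\tau^{-1/2}+1/m),\tag{10}$$
$$[w_j-\hat u_j]_1\le C\varepsilon,\qquad[(w_j-\hat u_j)y]_1\le C\varepsilon([y]_1+\rho).\tag{11}$$

**Proof.** *Step 1: a fixed set.* Fix $T\subset\mathbb Z_n$, a unimodular function $\phi$ on $T$, and $\ell\ge1$. We claim that, except with probability $Cme^{-\ell}$, the following hold for all choices of $v$:

(a) $\sum_T|v|^2\le C(|T|+\ell)$;

(b) $|T|\le C\,\#\{x\in T:|\operatorname{Im}(\phi\,\overline{\operatorname{ph}v})(x)|\ge1/32\}+C\ell$;

(c) $T$ contains at most $C(|T|+\ell)/\sqrt m$ bad frequencies.

Part (a) is (T1) applied to $\|v|_T\|_2$.

For (b), each variable $\operatorname{Im}(\phi\bar v)(x)$ has second moment $1/2$ and fourth moment at most $2$. By Hölder's inequality, its mean modulus is at least $1/4$. The function $\sum_T|\operatorname{Im}(\phi\bar v)|$ is convex and $\sqrt{|T|}$-Lipschitz. We may assume $|T|\ge C\ell$. Then (T1) gives, with the stated probability,
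$$\sum_T|\operatorname{Im}(\phi\bar v)|\ge|T|/8,\qquad\sum_T|v|^2\le4|T|.$$
By Cauchy–Schwarz, $\sum_T|\operatorname{Im}(\phi\,\overline{\operatorname{ph}v})|^2\ge|T|/256$, which implies (b).

For (c), a frequency can be bad for three reasons: its root mean square is too large, its root mean square is too small, or its mean modulus is too small. Suppose a fixed set $\Omega$ of $d$ frequencies is bad for one common reason.

- In the first two cases, $(\sum_j\sum_\Omega|\hat u_j|^2)^{1/2}$ differs from $\sqrt{md}$ by more than $\varepsilon\sqrt{md}$.
- In the third, $(md)^{-1/2}\sum_j\sum_\Omega|\hat u_j|$ is at least $\sqrt{md}/5$ below its mean, because $\mathbb E|\hat u_j(\nu)|\ge2^{-1/2}$.

By (T1), each case has probability at most $Ce^{-c\sqrt m\,d}$. Take $d=\lceil C(|T|+\ell)/\sqrt m\rceil$ and sum over the at most $2^{|T|}$ subsets of $T$. Outside the exceptional event, $T$ contains at most $3(d-1)$ bad frequencies. This proves (c).

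The difference $w_j-\hat u_j$ vanishes at good frequencies and has modulus at most $1+|\hat u_j|$. So (a), (c) and Cauchy–Schwarz give
$$\sum_T|w_j-\hat u_j|\le C\varepsilon(|T|+\ell).\tag{12}$$
The choice $T=\mathbb Z_n$, $\ell=n$ proves the first part of (11).

*Step 2: all level sets.* For each dyadic $s\in[1,s_*]$, take an $s/128$-net of $\mathcal Y$ as in (9). For each point $z$ of this net, apply Step 1 with
$$T=\{|z|>3s/4\},\qquad\phi=\operatorname{ph}z,\qquad\ell=Cn\,t(s).$$
Since $n\,t(s)\ge(\log^2n)/m$, a union bound shows that for large $C$ all these events hold with high probability.

If $z$ approximates $y\in\mathcal Y$, then $\{|y|>s\}\subset T\subset\{|y|>s/2\}$. At each point counted in (b),
$$|\operatorname{Im}(y\,\overline{\operatorname{ph}v})|>\frac{3s}{128}-\frac s{128}=\frac s{64}.$$
Let $\pi$ denote normalized counting measure. By monotonicity, for every $1\le s\le s_*$,
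$$\pi(|y|>s)\le C\pi\big(|\operatorname{Im}(y\,\overline{\operatorname{ph}v})|>s/128\big)+Ct(s),$$
$$\operatorname{av}\big(|w_j-\hat u_j|\,1_{|y|>s}\big)\le C\varepsilon\big(\pi(|y|>s/4)+t(s)\big).$$
Both left sides vanish for $s>s_*$, and $\int_\tau^{s_*}t(s)\,ds\le2\tau^{-1/2}+1/m$ for $1\le\tau\le s_*$.

Integrating the first inequality over $s\ge\tau$ gives (10) for $\rho=1$. Integrating the second over $s\ge1$, and using the first part of (11) for $s<1$, gives the rest of (11). The general case follows by homogeneity. ∎

**Proof of Lemma 2.** Let $\mathcal K=\{b:\|b\|_\infty\le1,\ \|b\|_R\le\Lambda\}$ and $\mathcal U=\{g:\|g\|_\infty\le1\}$. Suppose $y$ lies in the polar of $F_n\mathcal K+\mathcal U$. Then $[y]_1\le1$, and $F_n^{-1}y$ lies in the convex hull of $\{f:[f]_1\le1\}\cup\mathcal D$. Hence $y\in\mathcal Y$, and (11) gives $\langle w_j-\hat u_j,y\rangle\le C\varepsilon$.

By the bipolar theorem, $w_j-\hat u_j=\hat b_j+g_j$ with $b_j\in C\varepsilon\mathcal K$ and $g_j\in C\varepsilon\,\mathcal U$. Put $a_j^0=u_j+b_j$. By Lemma 5 and Markov's inequality, $\max_j\|u_j\|_R\le\Lambda/4$ with high probability. For large $m$, all three assertions follow. ∎

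## Appendix C. Proof of Lemma 3

We choose $\Delta$ small, then $m$ large with $\varepsilon\le\Delta^3$, and finally $n$ large. In this appendix, $c$ and $C$ do not depend on $\Delta$. Write $F=F_n$.

Assume that the conclusions of Lemma 6 hold and that the conclusion of Lemma 3 fails. By separation, there are real sequences $\alpha_j,\beta$ with
$$\operatorname{av}\beta=0,\qquad\frac1m\sum_j[\alpha_j]_1+[\beta]_1=1,$$
such that the functional $b\mapsto\frac1m\sum_j\langle b_j,\alpha_ju_j+F^{-1}(\beta w_j)\rangle$ has norm at most $\Delta$ on $X$. The dual of a maximum of norms is the infimal convolution of their duals. Thus
$$\alpha_ju_j+F^{-1}(\beta w_j)=f_j+F^{-1}g_j+\psi_j,\tag{13}$$
where
$$[f_j]_1,\ [g_j]_1\le\Delta_j,\qquad\psi_j\in\Delta_j\mathcal D,\qquad\frac1m\sum_j\Delta_j\le\Delta .$$

*Step 1: $\beta$ is not small.* By (13), the vector $y=\alpha_ju_j-f_j$ lies in $(\Delta_j+[\beta w_j]_1)\mathcal Y$. Also $[\operatorname{Im}(y\bar u_j)]_1\le\Delta_j$. Inequality (10) with $\tau=1$ gives
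$$[\alpha_j]_1\le C(\Delta_j+[\beta w_j]_1).$$
Averaging over $j$ and using (6), we obtain $1-[\beta]_1\le C(\Delta+[\beta]_1)$. Hence $[\beta]_1\ge c$.

*Step 2: $\beta$ is close to a member of a fixed finite set.* By (13), the vector $y_j=\beta w_j-g_j$ lies in $\rho_j\mathcal Y$, where $\rho_j=\Delta_j+[\alpha_j]_1$. The $\rho_j$ have average at most $2$. Since $w_j$ is a real multiple of $\operatorname{ph}\hat u_j$, we have $[\operatorname{Im}(y_j\overline{\operatorname{ph}\hat u_j})]_1\le\Delta_j$. By (6),
$$\tfrac12|\beta|\le\frac1m\sum_j|\beta w_j|\le2\tau+\frac1m\sum_j\big(|g_j|+(|y_j|-\tau\rho_j)_+\big).$$
Inequality (10) and $1/m\le\Delta$ now give
$$[(|\beta|-4\tau)_+]_1\le C(\Delta+\tau^{-1/2})\qquad(\tau\ge1).\tag{14}$$

Clip $\beta$ to $[-4\Delta^{-2},4\Delta^{-2}]$ and round toward zero to multiples of $\Delta$. Call the result $\gamma$. By (14), $[\beta-\gamma]_1\le C\Delta$, and $\pi(|\gamma|>8\tau)\le C\tau^{-3/2}$ for all $\tau\ge1$. Using Step 1 and $\operatorname{av}\beta=0$, we see that $\gamma$ belongs to the deterministic set
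$$\mathcal B=\big\{\gamma\in(\Delta\mathbb Z)^n:\ \|\gamma\|_\infty\le4\Delta^{-2},\ \ [\gamma]_{5/4}\le C,\ \ [\gamma-\operatorname{av}\gamma]_1\ge c\big\}.$$
This set has at most $(9\Delta^{-3})^n$ elements.

*Step 3: many sequences satisfy an approximate equation.* By (6) and (11),
$$\frac1m\sum_j[\beta w_j-\gamma\hat u_j]_1\le2[\beta-\gamma]_1+C\Delta^{-2}\varepsilon\le C\Delta.$$
Let $T_\gamma=F^{-1}\operatorname{diag}(\gamma)F$. By (13) and Markov's inequality, at least $m/2$ indices $j$ satisfy
$$T_\gamma u_j+\alpha_ju_j\in C\Delta\big(\{f:[f]_1\le1\}+\mathcal Y\big).$$
The set on the right has a deterministic $\sqrt\Delta$-net $\mathcal Z$ in the supremum norm with
$$\log|\mathcal Z|\le Cn\sqrt\Delta\log(1/\Delta).\tag{15}$$
For the second summand this follows from (9). For the first, rounding toward zero to multiples of $\sqrt\Delta/4$ gives an integer vector of $\ell_1$ norm at most $Cn\sqrt\Delta$.

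Because $\alpha_j$ is real, at least $m/2$ indices $j$ therefore satisfy
$$\big\|\operatorname{Im}\big(\bar u_j(T_\gamma u_j-z)\big)\big\|_\infty\le\sqrt\Delta\quad\text{for some }z\in\mathcal Z.\tag{16}$$
It remains to show that, with high probability, no $\gamma\in\mathcal B$ has this property.

*Step 4: a small-ball estimate.* Write $u_j=\zeta_j\eta_j$, with independent uniform $\zeta_j(x)\in\{1,i\}$ and $\eta_j(x)\in\{\pm1\}$. By the bounded differences inequality, with high probability
$$\max_j\max_{l\ne0}\Big|\sum_x\zeta_j(x)^2\zeta_j(x+l)^2\Big|\le n^{2/3}.\tag{17}$$
Condition on such $\zeta_1,\dots,\zeta_m$. Fix $j$, $\gamma\in\mathcal B$ and $z\in\mathcal Z$, and put
$$\gamma^\circ=\gamma-\operatorname{av}\gamma,\qquad E=\operatorname{diag}(\zeta_j),\qquad U=E^HT_{\gamma^\circ}E,\qquad U'=E^HT_{\operatorname{sign}\gamma^\circ}E.$$
Let $Y=(U-\bar U)/2i$ be the entrywise imaginary part of $U$. The inequality in (16) implies
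$$\|Y\eta_j-\operatorname{Im}(\bar\zeta_jz)\|_2\le\sqrt{\Delta n}.\tag{18}$$

We show that $Y$ has many large singular values. First, $\operatorname{tr}(UU')=n[\gamma^\circ]_1\ge cn$. Next, write $T_{\gamma^\circ}=\mathcal C(q)$ and $T_{\operatorname{sign}\gamma^\circ}=\mathcal C(q')$. Then $q(0)=0$, $\|q\|_2=[\gamma^\circ]_2\le8\Delta^{-2}$ and $\|q'\|_2\le1$. By (17),
$$|\operatorname{tr}(\bar UU')|=\Big|\sum_{l\ne0}q(l)q'(l)\sum_x\zeta_j(x)^2\zeta_j(x+l)^2\Big|\le8\Delta^{-2}n^{2/3}.$$
Since $\|U'\|\le1$, the singular values of $Y$ have mean at least $c$ for large $n$. By the triangle inequality for Schatten norms, their normalized $\ell_{5/4}$ norm is at most $[\gamma^\circ]_{5/4}\le C$. Hölder's inequality then shows that at least $cn$ of them exceed $c$.

Let $P$ project onto the corresponding right singular vectors. The left side of (18) is at least $c\|P\eta_j-z'\|_2$ for a fixed vector $z'$, and
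$$\mathbb E\|P\eta_j-z'\|_2^2\ge\operatorname{rank}P\ge cn.$$
By (T1), for small $\Delta$ and large $n$, the probability of (18) is at most $e^{-c_2n}$. Here $c_2>0$ does not depend on $\Delta$.

*Step 5: the union bound.* Choose $\Delta$ so small that (15) gives $|\mathcal Z|\le e^{c_2n/2}$. For fixed $\gamma$, the events (16) are conditionally independent over $j$, and each has probability at most $e^{-c_2n/2}$. The probability that some $\gamma\in\mathcal B$ satisfies (16) for at least $m/2$ indices is therefore at most
$$(9\Delta^{-3})^n\,2^m\,e^{-c_2mn/4}.$$
For large fixed $m$, this tends to zero as $n\to\infty$. Hence Lemma 3 holds with high probability. ∎

## References

[1] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.* 346, 2008.

[2] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.* 28, 2008.

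[3] M. Elad, "Optimized projections for compressed sensing," *IEEE Trans. Signal Process.* 55, 2007.

[4] T. Hong, X. Li, Z. Zhu, Q. Li, "Optimized structured sparse sensing matrices for compressive sensing," arXiv:1709.06895.

[5] M. Fickus, D. G. Mixon, J. C. Tremain, "Steiner equiangular tight frames," *Linear Algebra Appl.* 436, 2012.

[6] T. Strohmer, R. W. Heath, "Grassmannian frames with applications to coding and communication," *Appl. Comput. Harmon. Anal.* 14, 2003.

[7] A. S. Bandeira, M. Fickus, D. G. Mixon, P. Wong, "The road to deterministic matrices with the restricted isometry property," *J. Fourier Anal. Appl.* 19, 2013.

[8] A. S. Bandeira, D. G. Mixon, J. Moreira, "A conditional construction of restricted isometries," *Int. Math. Res. Not.*, 2017.

[9] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.* 159, 2011.

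[10] C. Kümmerle, D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475.

[11] M. Rudelson, R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.* 61, 2008.

[12] W. Burstein, A. Iosevich, B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[13] J. Nelson, E. Price, M. Wootters, "New constructions of RIP matrices with fast multiplication and fewer rows," *Proc. SODA*, 2014.

[14] F. Krahmer, S. Mendelson, H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.* 67, 2014.

[15] K. Fallon, J. W. Iverson, "On the optimal arrangement of $2d$ lines in $\mathbb C^d$," arXiv preprint, 2023.

[16] J. W. Iverson, D. G. Mixon, "More on the optimal arrangement of $2d$ lines in $\mathbb C^d$," arXiv preprint, 2024.

[17] H. Cohn, A. Kumar, G. Minton, "Optimal simplices and codes in projective spaces," *Geom. Topol.* 20, 2016.

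[18] A. V. Geramita, J. Seberry, *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*, Marcel Dekker, 1979.

[19] H. Kharaghani, "New class of weighing matrices," *Ars Combin.* 19, 1985.

[20] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. Phys.* 12, 1933.

[21] Y. Lyubarskii, R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory* 56, 2010.

[22] L. M. Graves, "Some mapping theorems," *Duke Math. J.* 17, 1950.

[23] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[24] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[25] A. Giannopoulos, "On some vector balancing problems," *Studia Math.* 122, 1997.

[26] B. Carl, "Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces," *Ann. Inst. Fourier* 35, 1985.

[27] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.* 289, 1985.
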